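# Interior Sensing in Insulated RC Chains: A Sharp Quadratic Sample Bound for Minimax State Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples of one nodal voltage can be needed to reconstruct the state of an RC circuit with the minimax accuracy of a continuous record. Measurement noise is bounded, and the error is the unweighted maximum over the nodal voltages. For an observable network with $n\ge3$ nodes and no resistor to ground, $n^2-3n+4$ samples always suffice. Chains attain this bound for every $n\ge3$, and for every sensor position $3\le p\le n-2$. With the sensor next to an endpoint, some chains need at least $n^2-4n+6$ samples, although $n$ are known to suffice at the endpoint itself. The lower bounds hold on open sets of component values and persist under small leakage to ground. This answers a question of Baranowski on RC chains with equal error weights. The proof equalizes the noise gains of the nodes while keeping their optimal interior sampling times disjoint.

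## 1 Introduction

The voltages in an RC circuit, like the temperatures in a lumped thermal model, often have to be inferred from one sensor. If the circuit has $n$ nodes and is observable, $n$ exact readings determine its state. With noisy readings, more may be needed to match the accuracy of the whole output record.

Reconstruction from finitely many output values goes back at least to Gilchrist [1]. Belforte, Bona, and Frediani [2] studied sampling schedules under bounded errors, and Micchelli [3] connected this problem with optimal recovery and total positivity. For one linear functional, the underlying convex geometry is that of Elfving's theorem [4]. Studden [5] and Dette, Melas, and Pepelyshev [6] identified many cases in which optimal designs are supported on Chebyshev points. Extremal polynomials with one alternation fewer are the classical Zolotarev polynomials; see Voronovskaja [7].

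The closest work is that of Baranowski [8]. He introduced the least number $m_{\rm sat}$ of samples attaining the continuous-history minimax error, and proved the sharp bound $m_{\rm sat}\le n^2$ for time-varying systems. For tridiagonal cooperative chains observed at an endpoint he obtained $m_{\rm sat}=n$. His time-invariant examples with a gap need $n+1$ samples. One is a three-node RC chain observed at its middle node, with one voltage rescaled. He left open the case of physical RC chains with equal error weights.

Equal weights are a substantial restriction. Every coordinate with the largest noise gain forces its optimal sampling times into a schedule, provided those times are unique. The other coordinates have slack. Free weights can make all gains equal, but in a physical chain the capacitances and conductances must do so. Changing these also changes the output space.

We show that the quadratic requirement survives this restriction. Over observable insulated chains with $n\ge3$ nodes,

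$$
\max m_{\rm sat}=n^2-3n+4, \tag{1}
$$

and no other insulated RC network needs more. Quadratic growth occurs at every interior sensor position. Thus the endpoint theorem of [8] has no subquadratic extension even to the second node.

Section 2 fixes the model, and Section 3 states the bound. Section 4 constructs the extremal chains, Section 5 gives an explicit three-node circuit, and Section 6 discusses the limits of the results. The appendices contain the remaining proofs.

## 2 Problem formulation

### 2.1 Circuit and output space

An *insulated RC chain* has capacitances $c_i>0$, conductances $k_i>0$, and equations

$$
c_i\dot x_i=I_i-I_{i-1},\qquad I_i=k_i(x_{i+1}-x_i),\qquad I_0=I_n=0,\qquad y=x_p. \tag{2}
$$

An *insulated RC network* has resistors on the edges of an arbitrary graph. In both cases $\dot x=Ax$, where $-\operatorname{diag}(c_i)A$ is a weighted graph Laplacian. We assume $n\ge3$ and observability from node $p$. The modes $A\phi_i=-\lambda_i\phi_i$ then have rates $0=\lambda_0<\dots<\lambda_{n-1}$ and satisfy $\phi_i(p)\ne0$.

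We estimate $x(T)$ from output values at times $s\in[0,T]$; the delay used in [8] is $T-s$. The noise-free outputs form the space $V$ of functions

$$
f(s)=\chi_0(f)+\sum_{i=1}^{n-1}(-1)^{i-1}\chi_i(f)e^{-\lambda_is},
$$

with the maximum norm on $[0,T]$. This formula defines the signed coefficient functionals $\chi_i$. The functional taking the output to $x_j(T)$ is

$$
\ell_j=\chi_0+\sum_{i=1}^{n-1}(-1)^{i-1}e^{-\lambda_iT}\frac{\phi_i(j)}{\phi_i(p)}\,\chi_i. \tag{3}
$$

### 2.2 Recovery constants and saturation

Normalize the noise bound to one, and let $\delta_s$ denote evaluation at $s$. A *representation* of $\ell\in V^*$ is an identity $\ell=\sum_iw_i\delta_{s_i}$ on $V$. Its cost is $\sum_i|w_i|$.

For a finite schedule $S$, let $\alpha_j(S)$ be the least cost of representing $\ell_j$ on $S$, or $+\infty$ if this is impossible. By [8, Proposition 1], the minimax $\ell_\infty$ state error is $\max_j\alpha_j(S)$. For the continuous history it is $\max_j\alpha_j$, where $\alpha_j=\|\ell_j\|$. A schedule *saturates* if these two errors agree, and $m_{\rm sat}$ is the least size of such a schedule.

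An *extremal* of $\ell$ is a function $f$ with $\|f\|=1$ and $\ell(f)=\|\ell\|$. Its *contacts* are the points where $|f|=1$. By duality and Carathéodory's theorem, $\ell$ has a representation of cost $\|\ell\|$. Every representing measure of this cost is supported on the contacts of every extremal, with matching signs.

We repeatedly use Descartes' rule for exponential sums [9]. A nonzero sum with at most $N$ terms has at most $N-1$ real zeros, counted with multiplicity. If it has $N-1$, all $N$ coefficients are nonzero and alternate in sign. In particular, a nonconstant $f\in V$ has at most $n-2$ critical points.

## 3 The sharp quadratic bound for RC chains

Let $M(n,p)$ be the maximum of $m_{\rm sat}$ over insulated $n$-node chains observable from node $p$. It does not depend on $T$, since multiplying all conductances by a constant rescales time. Reflection gives $M(n,p)=M(n,n+1-p)$.

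**Theorem 1 (Sample count for insulated RC circuits).** *Every observable insulated RC network with $n\ge3$ nodes satisfies $m_{\rm sat}\le n^2-3n+4$. For chains,*

$$
\boxed{M(n,p)=n^2-3n+4\qquad(3\le p\le n-2).}
$$

*The same equality holds at every interior position when $n=3$ or $n=4$. For $n\ge5$,*

$$
n^2-4n+6\le M(n,2)\le n^2-3n+4.
$$

*Proof of the upper bound.* Choose the modes orthonormal for the capacitance inner product. For $j\ne p$, we have $\sum_i\phi_i(j)\phi_i(p)=0$, and the term $i=0$ is positive. By (3), $\ell_j(e^{-\lambda_is})<0$ for some $i$. Every representation of $\ell_j$ therefore has a negative weight. Its weights sum to $\ell_j(1)=1$, so $\alpha_j>1$.

An extremal of $\ell_j$ is consequently nonconstant and has at most $n-2$ interior contacts. Take these contacts for all $j\ne p$, together with $0$ and $T$. Since $\ell_p=\delta_T$ has norm one, this schedule attains every $\alpha_j$. Its size is at most $(n-1)(n-2)+2$. ∎

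The lower bounds are proved in Section 4. They do not depend on exact tuning of the components.

**Corollary 1 (Tolerances and leakage).** *Each lower bound in Theorem 1 holds on a nonempty open set of capacitances and conductances. It remains valid for these chains when sufficiently small conductances to ground are added at any nodes. In particular, it holds for some Hurwitz chains grounded at both ends.*

*Proof.* We use the continuity argument of [8, Corollary 2]. The reciprocal of the minimax error on $S$ is

$$
\min_{\|x\|_\infty=1}\max_{s\in S}|e_p^{\mathsf T}e^{A(s-T)}x|.
$$

Its value for $S=[0,T]$ is continuous in $A$, and so is its maximum over $(m-1)$-tuples in $[0,T]^{m-1}$. The condition $m_{\rm sat}\ge m$ is a strict inequality between these two quantities. It is therefore open in $A$. ∎

## 4 Construction of extremal chains

### 4.1 Two contact patterns

An $N$-dimensional space of continuous functions on a compact interval is a *Haar space* if its nonzero elements have at most $N-1$ zeros. It contains a norm-one function with $N$ alternating contacts, unique up to sign. No nonzero element has weakly alternating signs at $N+1$ points. See [9] for these facts.

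For $\sigma>0$, Rolle's theorem shows that $\{f\in V:f'(\sigma)=0\}$ is a Haar space of dimension $n-1$ on $[0,\sigma]$. Its alternating function $f_\sigma$ has at most $n-3$ critical points in $(0,\sigma)$. We can therefore normalize it so that

$$
0=s_0<s_1<\dots<s_{n-2}=\sigma,\qquad f_\sigma(s_i)=(-1)^{n-i}.
$$

The zeros of $f_\sigma'$ are exactly $s_1,\dots,s_{n-2}$, and they are simple. Hence $f_\sigma$ decreases strictly after $\sigma$. By compactness and uniqueness, $f_\sigma$ and the $s_i$ depend continuously on $\sigma$.

For $\sigma<T$, let $g_\sigma\in V$ vanish at $s_0,\dots,s_{n-2}$ and satisfy $g_\sigma(T)=1$. Put $\Pi_\sigma=\operatorname{span}(f_\sigma,g_\sigma)$. Both $f_\sigma'$ and $g_\sigma$ have the maximal number of zeros, which gives

$$
(-1)^nf_\sigma'(0)<0,\qquad (-1)^{n-i}g_\sigma'(s_i)>0,\qquad \chi_a(f_\sigma)>0>\chi_a(g_\sigma)\quad(a\ge1). \tag{4}
$$

Let $E$ be the alternating function of $V$ on $[0,T]$. Its $n$ contacts include both endpoints, and we take $E(T)=1$. Then $E=-f_\sigma$, where $\sigma$ is its last critical point.

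We distinguish two kinds of functional.

- $\ell$ has *Chebyshev type* if it is a combination, with strictly positive coefficients, of the $n$ functionals $E(s)\delta_s$ at the contacts of $E$.
- $\ell$ has *Zolotarev type with parameter $\sigma$* if $\sigma<T$, $f_\sigma(T)>-1$, and $\ell=\sum_{i=0}^{n-2}w_i\delta_{s_i}$ with $(-1)^{n-i}w_i>0$ for all $i$.

In either case the defining representation is the unique optimal one, because the contact evaluations are independent. The extremal, $E$ or $f_\sigma$, is also unique: the difference of two extremals has at least $2(n-2)+1\ge n$ zeros with multiplicity.

**Lemma 1 (Separation).**

*(a) Suppose $\sigma<\tilde\sigma<T$ and $\|f_\sigma\|=\|f_{\tilde\sigma}\|=1$. Then these functions have no common contact in $(0,T)$.*

*(b) For $1\le a<b\le n-1$, the functionals $\chi_a,\chi_b$ are linearly independent on $\Pi_\sigma$.*

The proof is in Appendix A.1.

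### 4.2 Equalizing the recovery constants

We seek chains in which many nodes have the same recovery constant and different Zolotarev parameters. To retain these equalities as nodes are added, we work with families of chains and Brouwer degree [10].

Fix $n$, $p$, a finite $T$, a set $J$ of nodes other than $p$, and $j_0\in J$. Consider observable insulated chains depending continuously on $\theta\in\overline\Omega$, where $\Omega\subset\mathbb R^{|J|-1}$ is bounded and open. Set

$$
\Delta(\theta)=(\alpha_j-\alpha_{j_0})_{j\in J\setminus\{j_0\}}.
$$

The family is *balanced on $J$* if $\Delta\ne0$ on $\partial\Omega$, $\deg(\Delta,\Omega,0)\ne0$, and the following hold at every zero of $\Delta$:

1. One $\ell_j$ with $j\in J$ has Chebyshev type. The others have Zolotarev type with pairwise distinct parameters.
2. Every node outside $J$ has a strictly smaller recovery constant.

An interior node $j\in J$ is *splittable* if, at every zero of $\Delta$, it has Zolotarev type, with parameter $\sigma$ say, and $\ell_{j-1}-\ell_j$ and $\ell_{j+1}-\ell_j$ are independent on $\Pi_\sigma$.

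**Proposition 1 (Initial families).** *For each row below and all sufficiently large $T$, there is a balanced family with the stated data.*

| Family | $n$ | $p$ | $J$ | Splittable nodes required |
|---|---|---|---|---|
| I | 4 | 3 | $\{1,2,4\}$ | none |
| II | 5 | 3 | $\{1,2,4,5\}$ | 4 |
| III | 6 | 4 | $\{1,2,3,5,6\}$ | 2, 5 |
| IV | 3 | 2 | $\{1,3\}$ | none |
| V | 4 | 2 | $\{1,3\}$ | 3 |

On a long window, a decaying mode contributes appreciably to (3) only if it nearly vanishes at the sensor. Appendix B.1 uses such modes to reduce each $\ell_j$, in the limit, to at most three coefficient functionals.

**Proposition 2 (Splitting a node).** *Let $j$ be splittable in a balanced family. There is a balanced family with one more node and the same window in which $j$ is replaced, in the chain and in $J$, by two adjacent splittable nodes. All other splittable nodes remain splittable.*

We divide the capacitor at $j$ into two parts joined by a small resistor. On the extremal trajectory of node $j$, its final voltage exceeds those of both neighbours, so current leaves it in both directions. A suitable division of the capacitance makes the new resistor carry no current to leading order. This equalizes the two new recovery constants, while the independence condition separates their parameters. The new fast mode adds one contact to the extremal of every node in $J$. Appendix B.2 gives the proof.

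*Proof of the lower bounds in Theorem 1.* A balanced family has a zero of $\Delta$, since its degree is nonzero. At that zero, every node in $J$ has the maximal recovery constant. A saturating schedule must contain the supports of all their unique optimal representations.

The Chebyshev node contributes $n$ times, including $0$ and $T$. By Lemma 1(a), each other node of $J$ contributes $n-2$ new times. Thus

$$
m_{\rm sat}\ge n+(|J|-1)(n-2). \tag{5}
$$

Repeated splitting of family II reaches every $n\ge5$ with $p=3$. Splitting on both sides of the sensor in family III reaches every pair with $4\le p\le n-2$. Families IV and I, with reflection, cover $n=3,4$. In all these cases $|J|=n-1$, and (5) gives $n^2-3n+4$.

Splitting family V gives $p=2$ and $|J|=n-2$. Then (5) gives $n^2-4n+6$. ∎

### 4.3 Measurement requirements by sensor position

For $n\ge5$, the worst-case counts compare as follows.

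| Observable scalar-output class | Worst-case $m_{\rm sat}$ |
|---|---|
| Time-varying systems [8] | $n^2$ |
| Insulated RC networks | $n^2-3n+4$ |
| Insulated chains, $3\le p\le n-2$ | $n^2-3n+4$ |
| Insulated chains, $p=2$ or $n-1$ | between $n^2-4n+6$ and $n^2-3n+4$ |
| Chains, $p=1$ or $n$ [8] | $n$ |

## 5 An explicit example

The smallest case can be checked by quadratic interpolation, as in the weighted example of [8]. Take

$$
(c_1,c_2,c_3)=(108,15,2),\qquad (k_1,k_2)=(9,1),\qquad p=2,\qquad T=\tfrac{12}{5}\log21.
$$

The rates are $0,5/12,5/6$. In the variable $u=e^{5(T-s)/12}\in[1,21]$, the output is $P(u)=P_0+P_1u+P_2u^2$. We have $x_2(T)=P(1)$ and

$$
\begin{aligned}
x_1(T)&=P_0-\tfrac14P_1-\tfrac19P_2=\tfrac{43}{36}P(1)-\tfrac{19}{72}P(11)+\tfrac5{72}P(21),\\
x_3(T)&=P_0+6P_1-\tfrac32P_2=\tfrac65P(\tfrac{17}2)-\tfrac15P(21).
\end{aligned}
$$

The polynomial $(u-11)^2/50-1$ shows that $\alpha_1=55/36$ and that attaining it requires the points $1,11,21$. Since $\alpha_3\le7/5$, the continuous-history error is $55/36$.

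On these three points, the only representation of $x_3(T)$ has weights $(3/16,\,9/8,\,-5/16)$. Its cost is $13/8>55/36$. Adding $u=17/2$ gives saturation, so $m_{\rm sat}=4$ with equal voltage weights.

## 6 Discussion and conclusions

Time invariance, positivity, nearest-neighbour coupling, charge conservation, and equal error weights together reduce the general bound $n^2$ by exactly $3n-4$. Within this class, it is endpoint placement of the sensor that gives a linear worst-case count. Every chain constructed here needs only $n$ samples to match the continuous record of an endpoint sensor.

The results concern exact attainment of the minimax error. The construction is an existence proof using widely separated component values, and it gives no quantitative lower bound on the accuracy lost with fewer samples. For $n\ge5$ we have not closed the gap of $n-2$ at $p=2$. For chains with resistors to ground, Corollary 1 and [8] leave the worst case between $n^2-3n+4$ and $n^2$.

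## Appendix A. Proofs for exponential sums

We also allow $T=\infty$, with $\delta_\infty=\chi_0$. The space $V$ is Haar on the compact interval $[0,\infty]$, because a zero at infinity removes one term. The definitions of Section 4.1 and Lemma 1 apply unchanged.

### A.1 Proof of Lemma 1

**(a)** Suppose $s_i=\tilde s_l=s_*$ with $i,l\ge1$. Since $s_*\le\sigma<\tilde\sigma$, we have $l\le n-3$. The function $h=f_\sigma-(-1)^{i-l}f_{\tilde\sigma}$ has a double zero at $s_*$, and

$$
(-1)^{n-m}h(s_m)\ge0,\qquad (-1)^{n-m+i-l+1}h(\tilde s_m)\ge0\qquad(0\le m\le n-2).
$$

It therefore has weakly alternating signs along the increasing sequence

$$
\begin{array}{ll}
s_0,\dots,s_{i-1},\tilde s_{l+1},\dots,\tilde s_{n-2}&\text{if }i>l,\\
\tilde s_0,\dots,\tilde s_{l-1},s_{i+1},\dots,s_{n-2}&\text{if }i<l,\\
\tilde s_0,\dots,\tilde s_{l-1},s_{i+1},\dots,s_{n-2},\tilde s_{n-2}&\text{if }i=l.
\end{array}
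$$

Each sequence omits $s_*$ and has at least $n-1$ points. The elements of $V$ with a double zero at $s_*$, divided by $(s-s_*)^2$, form a Haar space of dimension $n-2$. Hence $h=0$. This is impossible, because the two functions have different last critical points.

**(b)** Suppose $\chi_a$ and $\chi_b$ annihilate a nonzero $h\in\Pi_\sigma$. By (4), $h$ is not a multiple of $g_\sigma$. It therefore alternates strictly at $s_0,\dots,s_{n-2}$ and has at least $n-2$ zeros. But it has at most $n-2$ terms. ∎

### A.2 Stability of the contact patterns

Consider spaces $V_\nu$ with rates $0,\lambda_1^\nu,\dots,\lambda_{n-1}^\nu$, windows $T_\nu\le T$, and functionals $\ell^\nu$. Assume

$$
\lambda_i^\nu\to\lambda_i,\qquad T_\nu\to T,\qquad \ell^\nu(e^{-\lambda_i^\nu s})\to\ell(e^{-\lambda_is})\quad(0\le i\le n-1).
$$

Call these $n$ modes *slow*. When $T_\nu=T<\infty$, we also allow $V_\nu$ to contain one additional *fast* mode satisfying

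$$
\Lambda_\nu\to\infty,\qquad |\ell^\nu(e^{-\Lambda_\nu s})|\le e^{-\Lambda_\nu T/2}. \tag{6}
$$

Convergence of functions will mean convergence of the slow coefficients and boundedness of the fast one.

**Lemma 2.** *Under these assumptions, $\|\ell^\nu\|\to\|\ell\|$. If $\ell$ has Chebyshev or Zolotarev type, then $\ell^\nu$ eventually has the same type in $V_\nu$, and the extremals converge. In the Zolotarev case, the parameters and the functions $g_\sigma$ also converge.*

*Proof.* Evaluate the modes at $n$ fixed points of $(0,T)$, and also at $0$ if a fast mode is present. The evaluation matrices have an invertible limit. Hence the unit balls have uniformly bounded coefficients, and their limit points lie in the unit ball of $V$. Conversely, every $f\in V$ is the uniform limit of the functions in $V_\nu$ with the same slow coefficients and no fast term. This proves convergence of the norms.

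Now let $\ell$ have one of the two types, with extremal $f$. Uniqueness shows that extremals $f^\nu$ converge to $f$. Choose optimal representations $\mu_\nu$ of $\ell^\nu$. Their weak limit points are optimal representing measures of $\ell$, so they converge to its unique one. Near each contact of $f$, the measure $\mu_\nu$ therefore has an atom of the same sign, and this atom is a contact of $f^\nu$. The interior contacts account for $n-2$ critical points of $f^\nu$. In the Zolotarev case $T_\nu$ is not a contact, since $f^\nu(T_\nu)\to f(T)\in(-1,1)$.

Without a fast mode there are no further critical points. Contacts near the endpoints are then the endpoints themselves, and the type is preserved.

With a fast mode, fix $\varrho>0$ smaller than $T/2$ and than the first interior contact of $f$. The atoms of sign $f(0)$ in $[0,\varrho/2]$ have total mass bounded away from zero. If $[0,\varrho]$ contained no atom of the opposite sign, there would be positive constants $C_1,C_2$ with

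$$
|\ell^\nu(e^{-\Lambda_\nu s})|\ge C_1e^{-\Lambda_\nu\varrho/2}-C_2e^{-\Lambda_\nu\varrho}.
$$

For large $\nu$ this contradicts (6). Thus both signs occur in $[0,\varrho]$.

Only one more critical point is available in dimension $n+1$. These atoms must be at $0$ and at that critical point $s_*^\nu$, and $s_*^\nu\to0$ because $\varrho$ is arbitrary. Monotonicity between critical points gives

$$
f^\nu(s_*^\nu)=f(0),\qquad f^\nu(0)=-f(0).
$$

The contacts again alternate and all carry atoms, so the type is preserved. These two equalities also show that the fast coefficient tends to $-2f(0)$ and that $e^{-\Lambda_\nu s_*^\nu}\to0$.

Finally, in the Zolotarev case, evaluate the modes at the contacts and at $T_\nu$. The resulting matrices have an invertible limit; if there is a fast mode, its column tends to the indicator of the point $0$. Solving the interpolation conditions proves convergence of $g_\sigma$. ∎

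Applied along convergent sequences of parameters, Lemma 2 gives continuity of the recovery constants and uniform convergence on compact parameter sets.

### A.3 Equal norms on an infinite window

**Lemma 3.** *Let $T=\infty$, fix $1\le b\le n-1$, and put $\beta=\lambda_b$.*

*(a) For every $z>0$, the functional $\chi_0-z\chi_b$ has Chebyshev type and norm $1+z\|\chi_b\|$.*

*(b) There are $z>0$, $\alpha>1$, and $\xi_1^*,\dots,\xi_{b-1}^*>0$ such that*

$$
L_b=\chi_0+z\chi_b,\qquad L_a=\chi_0+\xi_a^*\chi_a-\frac{z\lambda_a}{\beta-\lambda_a}\chi_b\quad(1\le a<b)
$$

*all have norm $\alpha$ and Zolotarev type, with pairwise distinct parameters $\sigma_1,\dots,\sigma_b$.*

*Proof.* For weights at finite points $0=s_0<\dots<s_{n-2}$, put $W(\lambda)=\sum_iw_ie^{-\lambda s_i}$. Descartes' rule gives the following *sign test*. If $W\not\equiv0$ has $n-2$ positive zeros, the weights alternate strictly. Moreover, $W$ has no zero on $(-\infty,0]$, so $w_{n-2}$ has the sign of $W(0)$. The same conclusions hold for $w_1,\dots,w_{n-2}$ if $w_0=0$ and $W$ has $n-3$ positive zeros.

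For (a), represent $-\chi_b$ on the contacts of $E$ and form $W$ from the finite ones. It vanishes at $\lambda_i$ for $i\ne0,b$, and $W(\beta)=(-1)^b$. Hence $W(0)<0$. The weight at infinity is $-W(0)>0$, so the sign test shows that $-\chi_b$ has Chebyshev type. Multiplying by $z$ and adding $\delta_\infty$ proves (a).

We prove (b) in three steps.

**Step 1: one decaying mode.** For $\sigma\ge1$, the functions $f_\sigma$ are bounded by one on $[0,1]$, so their coefficients are bounded. As $\sigma\to\infty$, it follows that $f_\sigma(\infty)\to1$ and that $s_0,\dots,s_{n-3}$ remain bounded and separated. Fix $\underline\sigma$ such that $f_\sigma(\infty)>-1$ for all $\sigma\ge\underline\sigma$.

For $i\ge1$, put $z_i(\sigma)=-1/\chi_i(g_\sigma)>0$. Every limit point of $g_\sigma/\|g_\sigma\|$ as $\sigma\to\infty$ vanishes at infinity and at $n-2$ distinct finite points. Its constant coefficient is thus zero, and all its other coefficients are nonzero. Since $\chi_0(g_\sigma)=1$, we obtain $z_i(\sigma)\to0$.

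A functional annihilates $g_\sigma$ exactly when it is representable on $s_0,\dots,s_{n-2}$. This applies to $\chi_0+z_i(\sigma)\chi_i$, whose function $W$ has $n-2$ positive zeros and satisfies $W(0)=1$. For $\sigma\ge\underline\sigma$, this functional therefore has Zolotarev type with parameter $\sigma$. Its norm exceeds one, since its weights have both signs and sum to one.

Choose $\sigma_b$ large and set $z=z_b(\sigma_b)$ and $\alpha=\|L_b\|$. Then $z\to0$ and $\alpha\to1$ as $\sigma_b\to\infty$.

**Step 2: equalization.** Fix $a<b$ and put $\eta=z\lambda_a/(\beta-\lambda_a)$. For $\sigma\in[\underline\sigma,\sigma_b]$, define

$$
K_\sigma=\chi_0+\xi(\sigma)\chi_a-\eta\chi_b,\qquad \xi(\sigma)=z_a(\sigma)\bigl(1-\eta\chi_b(g_\sigma)\bigr)>0.
$$

Then $K_\sigma(g_\sigma)=0$, so $K_\sigma=\sum_iw_i\delta_{s_i}$. Comparing coefficients gives

$$
K_\sigma(h')=\lambda_a\bigl(L_b(h)-K_\sigma(h)\bigr)\qquad(h\in V). \tag{7}
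$$

Suppose $K_\sigma(f_\sigma)\ge\alpha$. With $h=f_\sigma$, the left side of (7) is $w_0f_\sigma'(0)$. The right side is nonpositive, and it is negative if $\sigma\ne\sigma_b$, because $L_b$ has a unique extremal. By (4),

$$
(-1)^nw_0\ge0,\quad\text{strictly if }\sigma\ne\sigma_b. \tag{8}
$$

Here $W(0)=1$, and $W$ has the $n-3$ zeros $\lambda_i$, $i\ne0,a,b$. If $w_0\ne0$, then $W$ has sign $(-1)^n$ near $+\infty$, so parity forces one more positive zero, counted with multiplicity. In either case the sign test gives

$$
(-1)^{n-i}w_i>0\qquad(1\le i\le n-2). \tag{9}
$$

At $\sigma=\sigma_b$, relations (4), (8), and (9) would imply $K_\sigma(g_\sigma')>0$. But (7) gives $K_\sigma(g_\sigma')=0$ there. Hence $K_{\sigma_b}(f_{\sigma_b})<\alpha$.

At the other endpoint, as $\sigma_b\to\infty$,

$$
K_{\underline\sigma}(f_{\underline\sigma})\to\|\chi_0+z_a(\underline\sigma)\chi_a\|>1.
$$

For large $\sigma_b$, there is consequently a $\sigma_a\in(\underline\sigma,\sigma_b)$ with $K_{\sigma_a}(f_{\sigma_a})=\alpha$. By (8) and (9), $L_a=K_{\sigma_a}$ has Zolotarev type and norm $\alpha$. One choice of $\sigma_b$ serves all $a<b$.

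**Step 3: distinctness.** Suppose two different indices $a,\tilde a<b$ have the same parameter $\sigma$. Write $f=f_\sigma$, $g=g_\sigma$, and

$$
h=\beta f+L_b(g)f'+\beta\bigl(\alpha-\chi_0(f)\bigr)g+\bigl(\alpha-L_b(f)\bigr)g'.
$$

Then $\chi_i(h)=P(\lambda_i)\chi_i(f)+Q(\lambda_i)\chi_i(g)$, where

$$
P(\lambda)=\beta-\lambda L_b(g),\qquad Q(\lambda)=\beta\bigl(\alpha-\chi_0(f)\bigr)-\lambda\bigl(\alpha-L_b(f)\bigr).
$$

For $i=a,\tilde a$, the equations $L_i(g)=0$ and $L_i(f)=\alpha$ become

$$
P(\lambda_i)=-(\beta-\lambda_i)\xi_i^*\chi_i(g),\qquad Q(\lambda_i)=(\beta-\lambda_i)\xi_i^*\chi_i(f).
$$

Also $P(\beta)=-\beta z\chi_b(g)$ and $Q(\beta)=\beta z\chi_b(f)$. Thus $\chi_a(h)=\chi_{\tilde a}(h)=\chi_b(h)=0$, and $h$ has at most $n-3$ terms.

For $1\le i\le n-2$, however,

$$
h(s_i)=\beta(-1)^{n-i}+\bigl(\alpha-L_b(f)\bigr)g'(s_i).
$$

These values alternate strictly, by (4) and $\alpha\ge L_b(f)$. So $h$ is nonzero and has at least $n-3$ zeros, a contradiction. ∎

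## Appendix B. Proofs of the circuit constructions

A tridiagonal matrix with positive neighbouring entries and zero row sums defines a chain (2): take $c_1=1$, $k_i=c_iA_{i,i+1}$, and $c_{i+1}=k_i/A_{i+1,i}$. We may therefore specify chains by their matrices.

### B.1 Proof of Proposition 1

We first construct families I–III.

**A four-node core.** With the sensor at node 3, take

$$
A_c=\begin{pmatrix}-r&r&0&0\\ q_1&-q_1-q_2&q_2&0\\ 0&u&-u-v&v\\ 0&0&4&-4\end{pmatrix},
$$

where

$$
r=\frac4{1+\theta_1},\qquad q_1=\theta_1(r-\omega),\qquad q_2=(1+\theta_1)\omega,\qquad v=\frac{u\theta_1}{\theta_2}.
$$

The vector $(1,-\theta_1,0,\theta_2)^{\mathsf T}$ is a mode of rate 4, and the leading $2\times2$ block has rates $\omega$ and 4. The two rates of $A_c$ other than 0 and 4 have sum $4+\omega+u+v$ and product $4(\omega+u)+\omega(v-u\theta_1)$.

We require these two rates to be $1$ and $4+\kappa$, where $0<\kappa\le1$. At $\theta_2=1$, this is a nonsingular linear system in $(u,\omega)$, with solution

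$$
u=\frac{3\kappa}{4\theta_1},\qquad \omega=1+\frac\kappa4-u. \tag{10}
$$

The implicit function theorem extends the solution smoothly to $\theta_2$ near 1.

Family I uses only the core. For II and III, append a node 5 with $\dot x_5=2(x_4-x_5)$. For III, also append a node 0 with $\dot x_0=3(x_1-x_0)$; we renumber at the end. Below, statements about absent nodes are to be omitted.

The nominal rates are $0,1,4,4+\kappa$, together with the appended rates. Each appended rate $a\in\{2,3\}$ also has index $a$ in the ordered list. Let $b$ be the index of rate 4, and let $V$ be the space with the nominal rates on $[0,\infty]$.

**Choice of constants.** Take $z,\alpha,\xi_a^*$ from Lemma 3(b), and put

$$
\theta_1^*=\frac{\alpha-1}{z\|\chi_b\|}\le1.
$$

We need a lower bound independent of $\kappa$. Let $\psi_\kappa=(e^{-4s}-e^{-(4+\kappa)s})/\kappa$ and $\psi_0=se^{-4s}$. Replacing the last exponential by $\psi_\kappa$ gives a basis that is continuous in $\kappa\in[0,1]$ and remains independent on $[0,1]$. Hence $\|\chi_b\|\le C/\kappa$ for an absolute constant $C$.

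Since $0\le\psi_\kappa\le e^{-s}$, both functions $1-e^{-s}\pm\psi_\kappa$ have norm one. Testing $L_b$ on them gives $\alpha\ge1+z/\kappa$. Therefore $\theta_1^*\ge1/C$.

Fix $\kappa<1/C$. At $(\theta_1,\theta_2)=(\theta_1^*,1)$, formula (10) gives $0<\omega<1$, while $r\ge2$. All core couplings are thus positive near this point. We use the parameters $\theta=(\theta_1,\theta_2,\xi_2,\xi_3)$ in a small closed ball $\overline\Omega$ about $\theta^*=(\theta_1^*,1,\xi_2^*,\xi_3^*)$.

**Observable chains on a finite window.** Replace the last core equation by $\dot x_4=(4+d)(x_3-x_4)$. Add $\varepsilon_2(x_5-x_4)$ to $\dot x_4$ and $\varepsilon_3(x_0-x_1)$ to $\dot x_1$. The rates are simple, so the modes depend smoothly on all parameters. Normalize $\phi_b(1)=1$, and normalize each appended mode $\phi_a$ to equal one at its own node.

If $\varepsilon_a=0$, then $\phi_a$ is a coordinate vector. Its other entries are therefore smooth multiples of $\varepsilon_a$; write $\phi_a(3)=\varepsilon_a\Gamma_a$. To first order, its core part is $-\varepsilon_a(A_c+aI)^{-1}e_m$, where $m$ is the attachment node. At $d=\varepsilon_2=\varepsilon_3=0$, Cramer's rule gives

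$$
\Gamma_2=-\frac{v(2-\omega)}{2(2+\kappa)}<0,\qquad \Gamma_3=\frac{q_1u}{6(1+\kappa)}>0. \tag{11}
$$

When $\varepsilon_2=\varepsilon_3=0$, a core mode of rate $\lambda$ satisfies

$$
4\omega\,\phi(3)=(\lambda-\omega)(\lambda-4)\phi(1),\qquad (4+d)\phi(3)=(4+d-\lambda)\phi(4). \tag{12}
$$

It follows that $\partial_d\phi_b(3)\ne0$ at $d=0$. Otherwise the first equation would give $\partial_d\lambda_b=0$ and the second would give $\partial_d\lambda_b=1$. The other core modes are nonzero at the sensor, by the second equation and because a core mode cannot vanish at two consecutive core nodes.

Thus $(d,\varepsilon_2,\varepsilon_3)\mapsto(\phi_b(3),\phi_2(3),\phi_3(3))$ has an invertible triangular derivative at zero. For large $T$ we can prescribe, continuously in $\theta\in\overline\Omega$,

$$
\phi_b(3)=\frac{(-1)^{b-1}e^{-4T}}z,\qquad \phi_a(3)=\frac{(-1)^{a-1}e^{-aT}}{\xi_a}.
$$

By (11), each $\varepsilon_a$ is positive. We have obtained observable insulated chains.

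The perturbations are exponentially small in $T$, so the rates differ from their nominal values by $o(1/T)$. Formula (3) now gives, coefficientwise and uniformly in $\theta$ as $T\to\infty$,

$$
\begin{aligned}
\ell_1&\to\chi_0+z\chi_b,&\ell_2&\to\chi_0-\theta_1z\chi_b,\\
\ell_3&\to\chi_0,&\ell_4&\to\chi_0+\theta_2z\chi_b,\\
\ell_5&\to\chi_0+\xi_2\chi_2-\theta_2z\chi_b,\qquad&\ell_0&\to\chi_0+\xi_3\chi_3-3z\chi_b.
\end{aligned}\tag{13}
$$

**Degree and types.** Take $j_0=1$, and let $\Delta_\infty$ be the map of norm differences for the limits (13). Lemma 3 gives $\Delta_\infty(\theta^*)=0$.

A dual norm is differentiable at a functional with a unique extremal, and that extremal is its gradient. In the node order $2,4,5,0$, the derivative of $\Delta_\infty$ at $\theta^*$ is therefore triangular, with diagonal

$$
z\|\chi_b\|,\qquad z\chi_b(f_{\sigma_b}),\qquad \chi_2(f_{\sigma_2}),\qquad \chi_3(f_{\sigma_3}).
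$$

These entries are positive by (4). After shrinking $\Omega$, the point $\theta^*$ is the only zero in $\overline\Omega$, and the degree is one.

By Lemma 2, the finite-window maps converge uniformly to $\Delta_\infty$. For large $T$ they have degree one, and their zeros tend to $\theta^*$. At these zeros, node 2 has Chebyshev type and the other nodes of $J$ have Zolotarev type. The sensor has the smaller recovery constant one. Lemmas 2 and 3 separate all Zolotarev parameters except those of nodes 1 and 4.

For this remaining pair, (3) gives

$$
\ell_4-\ell_1=\eta_T\chi_b+e^{-T}\bigl(\zeta\chi_1+o(1)\bigr)
$$

for some scalar $\eta_T$. Indeed, every mode of index other than $0,1,b$ has nominal rate at least 2 and bounded ratios $\phi_i(j)/\phi_i(3)$ on the core. For the appended modes this follows from (11). Equations (12) at $\lambda=1$ give $\zeta=4/(3(1-\omega))\ne0$.

If the two nodes had the same parameter $\sigma$ at a zero, their difference would vanish on $\Pi_\sigma$. Suppose this occurred for arbitrarily large $T$. Divide by $|\eta_T|+e^{-T}$ and pass to a subsequence. By Lemma 2, a nontrivial combination of $\chi_1$ and $\chi_b$ would vanish on $\Pi_{\sigma_b}$, contrary to Lemma 1(b). The families are therefore balanced for large $T$.

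Finally, consider a core node adjacent to an appended node of rate $a$. In (13), one of its neighbour differences is a nonzero multiple of $\chi_b$. The other is $\xi_a\chi_a$ plus a multiple of $\chi_b$. Lemmas 1(b) and 2 show that the node is splittable. This completes I–III.

**Families IV and V.** Use the three-node core

$$
\dot x_1=4(x_2-x_1),\qquad \dot x_2=\frac{x_1+\theta_1x_3}{1+\theta_1}-x_2,\qquad \dot x_3=(4+d)(x_2-x_3),
$$

with the sensor at node 2. At $d=0$ its rates are $0,4,5$, and the rate-4 mode is $(-\theta_1,0,1)^{\mathsf T}$. For V, append $\dot x_4=\kappa(x_3-x_4)$ with $0<\kappa\le1$, and add $\varepsilon(x_4-x_3)$ to $\dot x_3$. Thus $b=1$ for IV and $b=2$ for V. Take $z,\alpha$ from Lemma 3(b).

The first and third equations give $\partial_d\phi_b(2)\ne0$, as after (12). The appended mode has sensor entry $\varepsilon\Gamma$, where at $d=\varepsilon=0$

$$
\Gamma=\frac{\theta_1}{(1+\theta_1)\kappa(\kappa-5)}<0.
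$$

For any fixed $\xi<0$, prescribe the sensor entries $(-1)^{b-1}e^{-4T}/z$ and $e^{-\kappa T}/\xi$ as before. This gives observable insulated chains with $\ell_2\to\chi_0$ and

$$
\ell_1\to\chi_0-\theta_1z\chi_b,\qquad \ell_3\to\chi_0+z\chi_b,\qquad \ell_4\to\chi_0+\xi\chi_1-\frac{z\kappa}{4-\kappa}\chi_2.
$$

The limiting difference $\alpha_1-\alpha_3=1+\theta_1z\|\chi_b\|-\alpha$ has a simple positive zero in the single parameter $\theta_1$. Lemmas 2 and 3 give the required degree and types near it. This proves IV.

For V, the basis $1,(1-e^{-\kappa s})/\kappa,e^{-4s},e^{-5s}$ shows that $\|\chi_2\|$ stays bounded as $\kappa\to0$. Choose $\kappa$ with $\kappa\|\chi_2\|<4-\kappa$. Testing $L_2$ on $1-e^{-4s}$ gives $\alpha\ge1+z$. For small $|\xi|$, the triangle inequality then puts the limiting norm of $\ell_4$ strictly below $\alpha$. Since $\xi\ne0$, Lemmas 1(b) and 2 again show that node 3 is splittable. ∎

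### B.2 Proof of Proposition 2

**Currents at the node.** Let $f$ be the extremal of $\ell_j$, and define

$$
F_0=k_{j-1}(\ell_j-\ell_{j-1}),\qquad F_1=k_j(\ell_{j+1}-\ell_j),\qquad F_t=(1-t)F_0+tF_1.
$$

At a zero of $\Delta$, each neighbour of $j$ has either a smaller norm, or the same norm and a different unique extremal. Hence

$$
F_0(f)>0>F_1(f). \tag{14}
$$

By Lemma 2, we can shrink $\Omega$ around the compact zero set so that $j$ has Zolotarev type and (14) holds throughout $\overline\Omega$. The degree is unchanged by excision. The function $H(\theta,t)=F_t(f)$ is continuous. Choose $t_0\in(0,1/2)$ such that

$$
H(\theta,t_0)>0>H(\theta,1-t_0)\qquad(\theta\in\overline\Omega). \tag{15}
$$

For $t\in[t_0,1-t_0]$, replace $j$ by consecutive nodes $j_-,j_+$ with capacitances $tc_j$ and $(1-t)c_j$. Join them by conductance $1/\varepsilon$, and keep all other components. All limits below are as $\varepsilon\downarrow0$, uniformly in $(\theta,t)$.

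**Slow modes.** The modes of a chain can be computed from $\phi(1)=1$ and $I_0=0$ by

$$
I_i=I_{i-1}-\lambda c_i\phi(i),\qquad \phi(i+1)=\phi(i)+I_i/k_i. \tag{16}
$$

The rates are the roots of the final current. For the split chain, these expressions are polynomial in $\lambda$ and $\varepsilon$, and at $\varepsilon=0$ they reduce to those of the original chain. Its $n$ simple rates and their modes therefore persist and converge.

At $\varepsilon=0$, the current through the new resistor is

$$
I_{j-1}-\lambda tc_j\phi(j)=(1-t)I_{j-1}+tI_j.
$$

On the slow modes, each old nodal functional thus converges to its original value, and

$$
\ell_{j_\pm}\to\ell_j,\qquad \varepsilon^{-1}(\ell_{j_+}-\ell_{j_-})\to F_t. \tag{17}
$$

**The fast mode.** The trace shows that the remaining rate $\Lambda$ has order $1/\varepsilon$. To the left of the new resistor, (16) expresses $\phi(i)/\phi(1)$ as a polynomial in $\Lambda$ of exact degree $i-1$, with coefficients independent of $\varepsilon$. The same holds on the right, starting from the other end.

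On each side, the entries are therefore nonzero for small $\varepsilon$, and the entry next to the new resistor dominates. Charge conservation, $\sum_ic_i\phi(i)=0$, gives

$$
\phi(j_+)/\phi(j_-)\to-t/(1-t).
$$

All ratios of entries are consequently $O(\Lambda^n)$. The split chain is observable, and every nodal functional satisfies

$$
|\ell_i(e^{-\Lambda s})|=O(\Lambda^ne^{-\Lambda T}).
$$

Thus (6) holds and Lemma 2 applies. The fast contribution to the difference quotient in (17) also tends to zero.

**Degree.** Let $f_\pm$ be the extremals of $\ell_{j_\pm}$. Both converge to $f$, and

$$
(\ell_{j_+}-\ell_{j_-})(f_-)\le\alpha_{j_+}-\alpha_{j_-}\le(\ell_{j_+}-\ell_{j_-})(f_+).
$$

By (17), $\varepsilon^{-1}(\alpha_{j_+}-\alpha_{j_-})\to H$. Append this quotient to the old norm differences, using $j_-$ in place of $j$. The resulting map converges uniformly to $(\Delta(\theta),H(\theta,t))$ on $\overline\Omega\times[t_0,1-t_0]$.

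By (15), the linear homotopy from this limit to $(\Delta(\theta),\tfrac12-t)$ has no boundary zero. Its degree is therefore $-\deg(\Delta,\Omega,0)\ne0$, and the same holds for small $\varepsilon$. The map required in the definition of a balanced family differs from ours by an invertible linear transformation, so it too has nonzero degree.

**Conditions at the zeros.** Consider any convergent sequence of new zeros with $\varepsilon\to0$. Its limit $(\theta,t)$ satisfies $\Delta(\theta)=0$. By Lemma 2, the types and the strict inequalities outside $J$ persist along the sequence. So do the distinctness of the old parameters and the independence conditions at the other splittable nodes.

Let $\sigma$ be the parameter of $j$ at the limit. The functionals $F_0,F_1$ are independent on $\Pi_\sigma$, and $0<t<1$. Hence both pairs $(F_0,F_t)$ and $(F_t,F_1)$ are independent there. By (17) and Lemma 2, both new nodes eventually satisfy the independence condition.

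In particular, $\ell_{j_+}-\ell_{j_-}$ does not vanish on the plane $\Pi$ belonging to $j_-$. The two norms are equal, so the two Zolotarev parameters must differ.

By compactness, all these conclusions hold at every zero once $\varepsilon$ is sufficiently small. Fixing such an $\varepsilon>0$ gives the required family. ∎
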